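\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\title{Bernoulli Gates Find the Minimal Network:\\ Exact Recovery and the Critical Grace Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning with learned Bernoulli gates and the flattening hyper-prior of Guenter and Sideris is observed to return nearly the same small network whatever the initial width and weights. We prove an exact form of this observation and determine when it fails. Suppose that ordinary training of the infinitely wide network converges to a nondegenerate solution with $k$ distinct units. We show that the gated gradient flow, started from $m$ random units with nearly open gates, ends with exactly those $k$ units, with probability tending to one as $m\to\infty$. The result covers residual networks of any depth. With one hidden layer and a convex loss, the network found globally minimizes the objective that charges a small price for each unit. The theorem requires that the penalty leave the gates a grace time of order at least $\sqrt{m/\log m}$. This order is optimal: for a fixed penalty, a delay below a small multiple of it makes the same flow prune every unit. We also show that the original stochastic algorithm, with fixed hyper-parameters, prunes every sufficiently wide fully connected network to the empty one.
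\end{abstract}

\section{Introduction}
Neural networks are usually trained at a size far beyond what the task requires, because excess width makes optimization easier. Structured pruning removes the excess by deleting whole units, and the most economical methods do so while the weights are being learned. A common device is to multiply each unit by a random gate and to learn the probability that the gate is open \cite{SB,LWK}. Guenter and Sideris \cite{GS1} derived a ``flattening'' hyper-prior under which every gate feels the same constant pressure $\mu$ to close. Their experiments show a striking regularity. On MNIST, hidden layers of sizes 300--100 and 150--50 are both pruned to about 50--30 units, with little variation between runs. The algorithm behaves as though the task had an intrinsic architecture which the gates can find. This paper proves that they can, and identifies how much time they need.

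\paragraph{Review of existing guarantees:} The theory in \cite{GS1} is local: a unit that stays sufficiently close to elimination is eliminated. The sequels \cite{GS2,GS3} extend this to residual networks and show that the objective attains its minimum at deterministic gates. These results do not say how many units survive, or which ones.

Without gates, wide networks are understood through gradient flows of measures. Chizat and Bach \cite{CB} showed for convex losses that the infinite-width flow can converge only to a global minimizer. Chizat \cite{Ch} proved convergence to nondegenerate sparse minimizers, and Akiyama and Suzuki \cite{AS} treated ReLU networks with an orthogonal teacher. In these results it is the \emph{measure} that becomes sparse. Each of its atoms may remain spread over a large number of nearly identical units, since weight decay is indifferent to such duplicates \cite{PP}. Dropout at a fixed rate even favors an equal sharing among units \cite{MAV}. Small supports can be obtained by algorithms with explicit insertion and deletion steps \cite{DDPS,PP,DGM}. For example, the sliding Frank--Wolfe method \cite{DDPS} terminates in finitely many steps, each of which calls for a global maximization over units. We know of no earlier theorem in which training with learned gates selects the exact architecture from a random start.

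\paragraph{Overview of results:} We allow the pressure $\mu$ to be switched on after a delay $T\ge0$; the method of \cite{GS1} has $T=0$. The gate of a useless unit then closes within the \emph{grace time} $T+1/\mu$. The outcome for $m$ initial units is governed by the ratio of this time to
\[
\tau_m=\sqrt{m/\log m}.
\]
\begin{enumerate}
\item If $T+1/\mu\ge K\tau_m$, exactly one unit survives for each atom of the infinite-width solution, and it converges to that atom (Theorem~\ref{thm:main}). The final network, including the width of every layer, depends neither on $m$ nor on the initial weights. With $T=0$ this holds for all large widths up to order $\mu^{-2}\log(1/\mu)$. With $T=K\tau_m$ it holds for all large widths.
\item For convex losses and small $\mu$, the final network is a global minimizer over all widths. The assumption that infinite-width training converges can then be dropped if the directions of the units are trained slowly enough (Corollary~\ref{cor:convex}).
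\item The scale $\tau_m$ is optimal for every problem covered by Theorem~\ref{thm:main}. For fixed $\mu$ and $T\le\kappa\tau_m$, all gates close (Theorem~\ref{thm:collapse}).
\item The stochastic algorithm of \cite{GS1}, with Xavier initialization and fixed hyper-parameters, removes all hidden units of a sufficiently wide network of any fixed depth (Theorem~\ref{thm:sgd}). Thus its robustness to the initial size has a limit.
\end{enumerate}

Section~\ref{sec:form} describes the model. Section~\ref{sec:conv} proves exact recovery, Section~\ref{sec:grace} gives the converse results, and Section~\ref{sec:concl} concludes. Two proofs are deferred to the appendices.

\paragraph{Notation:} The indices $j,l$ refer to units and $i$ to atoms. Measures are finite and nonnegative. Their differences are measured in the bounded-Lipschitz norm $\norm{\cdot}$, which metrizes weak convergence. Positive constants $c,C$ may change from line to line. They may depend on the learning problem and the initial gate value, but not on $m$, the unit, $T$ or $\mu$. Terms $o(1)$ refer to $m\to\infty$ and are uniform in the unit, $T$ and $\mu$. ``With high probability'' (w.h.p.) means with probability tending to one.

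\section{Problem Formulation}\label{sec:form}
\subsection{Gated Networks}
Unit $j$ has a mass $r_j>0$, a direction $\omega_j\in\Omega$ and a gate $\xi_j\sim Bernoulli(\theta_j)$, the gates being independent. Here $\Omega$ is a compact smooth Riemannian manifold without boundary, which may be disconnected or finite. We are given a feature map $\phi$ from $\Omega$ to a Banach space $X$, a loss $R:X\to[0,\infty)$ and a weight decay $\lambda>0$. Put
\begin{equation}\label{eq:L}
f_\Xi=\sum_{j=1}^m\xi_jr_j\phi(\omega_j),\qquad L_0=\E R(f_\Xi)+\lambda\sum_jr_j,\qquad L=L_0+\mu\sum_j\theta_j .
\end{equation}
Up to a constant, $L$ is the objective produced by the flattening hyper-prior with parameter $\gamma=e^{-\mu}$. We use the form with $\theta_j\in[0,1]$ given in \cite{GS2,GS3}.

For $f\in X$ let $\eta[f](\omega)=-DR(f)\phi(\omega)$. For a measure $\nu$ on $\Omega$ let $f_\nu=\int\phi\dd\nu$ and $\eta_\nu=\eta[f_\nu]$. We assume throughout:
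\begin{itemize}
\item[A1.] $\phi$ is $C^1$, and $DR$ is Lipschitz on bounded sets. For each $M$, the functions $\eta_\nu$ with $\nu(\Omega)\le M$ are bounded in $C^{2,1}(\Omega)$.
\end{itemize}
In the two main examples, a unit has fan-in and fan-out weights $w_b,w_f$ of equal norm $\sqrt r$, and $\omega$ records their directions. The usual weight decay $\frac\lambda2(\norm{w_b}^2+\norm{w_f}^2)$ is then $\lambda r$.

\emph{One hidden layer.} The unit computes $w_f\max(w_b^\top x,0)$, the input $x$ is standard Gaussian, $X=L^2$, and $R$ is the mean square error against a finite ReLU network. Assumption A1 holds because the inner product of two features at angle $\alpha$ is a multiple of $\sin\alpha+(\pi-\alpha)\cos\alpha$, which is $C^{2,1}$ on the sphere.

\emph{Deep residual networks.} Each of finitely many blocks maps its input $y$ to
\[
Sy+\sum_{j\text{ in the block}}\xi_j\,w_{f,j}\norm{w_{b,j}}\,\sigma\big(w_{b,j}^\top[y;1]/\norm{w_{b,j}}\big).
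\]
The skip matrix $S$ is fixed, and may be zero. The activation $\sigma$ has bounded derivatives of all positive orders, as a smoothed ReLU does. Now $\Omega$ is a disjoint union of products of spheres, one product per block, and $R$ is a smooth nonnegative loss on an arbitrary finite data set. Let $X$ consist of one $C^2$ map $f$ per block, normed by $\sup_y(|f|+|Df|+|D^2f|)/(1+|y|)^4$. Then $\phi$ is $C^3$, and A1 follows from the chain rule.

\subsection{Learning Dynamics}
Let $f_{-j}$ be $f_\Xi$ without its $j$th term. Define $\eta=\E\eta[f_\Xi]$, $\eta_j=\E\eta[f_{-j}+r_j\phi(\omega_j)]$ and
\begin{equation}\label{eq:u}
u_j=\E\big[R(f_{-j})-R(f_{-j}+r_j\phi(\omega_j))\big]=r_j\int_0^1\E\eta[f_{-j}+sr_j\phi(\omega_j)](\omega_j)\dd s .
\end{equation}
The number $u_j$ is the ``usefulness'' $C_0-C_1$ of \cite{GS1}. We study the projected gradient flow
\begin{equation}\label{eq:flow}
\dot r_j=2r_j\big(\theta_j\eta_j(\omega_j)-\lambda\big),\qquad
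\dot\omega_j=\beta\theta_j\nabla\eta_j(\omega_j),\qquad
\dot\theta_j=u_j-\mu(t),
\end{equation}
where $\dot\theta_j$ is replaced by zero whenever it would take $\theta_j$ out of $[0,1]$. The schedule is $\mu(t)=0$ for $t<T$ and $\mu(t)=\mu$ afterwards. The constant $\beta>0$ is the learning rate of the directions. In both examples, ordinary gradient flow on $(w_b,w_f,\theta)$ preserves $\norm{w_b}=\norm{w_f}$ and is exactly \eqref{eq:flow} with $\beta=1$. The unprojected field is locally Lipschitz, so the solution exists and is unique as long as the masses are bounded.

Initially $\theta_j=\theta_0\in(0,1)$ and $r_j=s_j/m$. The $s_j$ are i.i.d.\ with a fixed Gamma law. The $\omega_j(0)$ are i.i.d.\ with full support and are independent of the $s_j$. This is what one gets by assigning each unit to a random block, drawing Gaussian fan-in weights with variance proportional to $1/m$, and giving the fan-out the same norm and a random direction. We write $\bar\theta(t)=\theta_0-\int_0^t\mu(s)\dd s$.

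Let $\nu=\nu_t=\sum_jr_j\delta_{\omega_j}$, $P=\sum_j(1-\theta_j)r_j$ and $J(\nu)=R(f_\nu)+\lambda\nu(\Omega)$. Note that $\norm{f_\nu-f_{\nu'}}\le C\norm{\nu-\nu'}$ and $\E\norm{f_\Xi-f_\nu}\le CP$. While the total mass is bounded, A1 therefore gives
\begin{gather}
\norm{\eta_j-\eta}_{C^1}\le C(1-\theta_j)r_j,\qquad |u_j-r_j\eta(\omega_j)|\le Cr_j^2,\qquad |u_j|\le Cr_j,\label{eq:E1}\\
|L_0-J(\nu)|+\norm{\eta-\eta_\nu}_{C^1}\le CP.\label{eq:E2}
\end{gather}
Since $\dot\theta_j$ is either $0$ or $u_j-\mu(t)$, we also have
\begin{equation}\label{eq:E3}
\dot L_0=-D-\sum_ju_j\dot\theta_j\le-D+\mu(t)\sum_j|u_j|,
\end{equation}
where $D=\sum_jr_j\big[2(\theta_j\eta_j(\omega_j)-\lambda)^2+\beta\theta_j^2|\nabla\eta_j(\omega_j)|^2\big]$.

\subsection{The Infinite-Width Solution}
At infinite width, with all gates frozen at a value $\theta$, a unit starting at $\omega$ moves to $w_t(\omega)$ and its mass is multiplied by $\rho_t(\omega)$. Here $\rho_0=1$, $w_0(\omega)=\omega$ and
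\begin{equation}\label{eq:mf}
\dot\rho_t=2\rho_t\big(\theta\hat\eta_t(w_t)-\lambda\big),\quad \dot w_t=\beta\theta\nabla\hat\eta_t(w_t),\quad
\hat\eta_t=\eta_{\theta\hat\nu_t},\quad \hat\nu_t=\E\big[s_1\rho_t(\omega_1(0))\,\delta_{w_t(\omega_1(0))}\big].
\end{equation}
This system is well posed by Picard iteration. Its mass stays bounded because $R(\theta f_{\hat\nu_t})+\lambda\hat\nu_t(\Omega)$ decreases. For $\theta=1$ it is the flow of \cite{CB,Ch}, that is, ordinary training without gates. Call a measure $\nu$ \emph{critical} if $\eta_\nu=\lambda$ and $\nabla\eta_\nu=0$ on its support. Our remaining assumptions concern only the problem without gates.
\begin{itemize}
\item[A2.] The measure $\nu^*=\sum_{i=1}^kr_i^*\delta_{\omega_i^*}$, with $k\ge1$ distinct atoms, is nondegenerate:
\begin{itemize}
\item[(a)] $\eta_{\nu^*}\le\lambda$, with equality exactly at the $\omega_i^*$, where its Hessian is negative definite;
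\item[(b)] $\nu^*$ is a strict local minimizer of $J$ and is isolated among critical measures with $k$ atoms;
\item[(c)] $R(f_{\nu^*}-r\phi(\omega_i^*))>R(f_{\nu^*})$ for all $i$ and $0<r\le r_i^*$.
\end{itemize}
\item[A3.] For $\theta=1$, $\hat\nu_t\to\nu^*$ as $t\to\infty$.
\end{itemize}

\section{Convergence Results}\label{sec:conv}
\begin{theorem}\label{thm:main}
Assume A1--A3. There are $\delta,\mu_0>0$, and for each $\theta_0\in[1-\delta,1)$ a constant $K$, such that the following holds w.h.p. There are units $\ell_1,\dots,\ell_k$ such that, for every $0<\mu\le\mu_0$ and $T\ge0$ with
\[
T+1/\mu\ge K\tau_m,
\]
the solution of \eqref{eq:flow} has these properties:
\begin{enumerate}
\item[(i)] for all $t\ge4(T+1/\mu)$, the gates of $\ell_1,\dots,\ell_k$ equal $1$ and the other $m-k$ gates equal $0$;
\item[(ii)] $(r_{\ell_i},\omega_{\ell_i})\to(r_i^*,\omega_i^*)$ for each $i$, and all other masses tend to zero exponentially.
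\end{enumerate}
\end{theorem}

We first describe the mechanism informally. In bounded time the units gather in $k$ clusters, with masses of order $1/m$. Within a cluster, a heavier unit is more useful, so its gate gains on the others. A more open gate in turn makes the unit grow faster. A lead $x=\log(r_l/r_j)$ therefore obeys roughly $\ddot x\propto r_l-r_j$. The heaviest unit has mass of order $\tau_m^{-2}$, so this feedback blows up after a time of order $\tau_m$.

The difficulty is that the two heaviest units differ only by a relative amount of order $1/\log m$, and two duplicates whose gates both reach $1$ can coexist forever. We will show that the lead grows to $c\log m$ while all gates in the cluster are still almost equal. The comparison is made within one cluster and tolerates an arbitrary time dependence of the field $\eta$. This is why the other clusters and layers do not interfere.

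\subsection{Comparison of Two Units}
\begin{lemma}\label{lem:geo}
There are closed geodesically convex balls $B_i$ centered at $\omega_i^*$, with disjoint doubles $2B_i$, and constants $\varrho,p,q,M,g,h,\varepsilon>0$ with $4\varepsilon^2\le\lambda h$, as follows. Call a state \emph{regular} if $\norm{\nu-\nu^*}\le\varrho$ and $P\le p$. In regular states:
\begin{itemize}
\item[(G1)] $\nu(\Omega)\le M$ and $\nu(\frac12B_i)\ge q$; this holds for every measure within $\varrho$ of $\nu^*$;
\item[(G2)] $\eta\ge\lambda/2$, $|\nabla\eta|\le\varepsilon$ and $\nabla^2\eta\preceq-2h$ on each $B_i$;
\item[(G3)] no unit leaves a ball, and a unit outside all balls has $\dot r_j\le-gr_j$;
\item[(G4)] a unit in a ball has $u_j\ge gr_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $h$ so that $\nabla^2\eta_{\nu^*}\preceq-4h$ at the atoms, and put $\varepsilon=\sqrt{\lambda h}/2$. If the balls are small, $\eta_{\nu^*}$ satisfies (G2) strictly, its gradient points strictly inward on their boundaries, and its supremum off the balls is less than $\lambda$. As $\varrho,p\to0$, the functions $\eta$ and $\eta_j$ tend to $\eta_{\nu^*}$ in $C^1$, by \eqref{eq:E1} and \eqref{eq:E2}. Being bounded in $C^{2,1}$, $\eta$ also converges in $C^2$. This gives (G2) and (G3), and (G1) is clear.

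For (G4), let $\psi_i(r)=\int_0^1\eta[f_{\nu^*}-sr\phi(\omega_i^*)](\omega_i^*)\dd s$. This continuous function equals $\lambda$ at $0$ and is positive on $(0,r_i^*]$ by A2(c). Take first the radii and then $\varrho,p$ small. By \eqref{eq:u}, both $|u_j/r_j-\psi_i(r_j)|$ and $\max(r_j-r_i^*,0)$ become arbitrarily small, uniformly over the units in $B_i$.
\end{proof}

We take $\varrho$ so small that A2(b) holds on the closed $\varrho$-ball. For two units $l,j$ put
\[
x=\log(r_l/r_j),\qquad z=\theta_l-\theta_j,\qquad d=\dist(\omega_l,\omega_j),\qquad v=(1-\theta_l)r_l+(1-\theta_j)r_j .
\]

\begin{lemma}\label{lem:pair}
Suppose that on $[s,t]$ the state is regular, $l$ and $j$ lie in the same ball, and $\theta_l\ge1/2$. Then
\begin{align}
d(t)&\le d(s)e^{-\beta h(t-s)}+C\sup_{[s,t]}(|z|+v),\label{eq:Pa}\\
|x(t)-x(s)|&\le C\Big(d(s)+\int_s^t(|z|+v)\Big),\label{eq:Pb}\\
x(t)-x(s)&\ge\frac\lambda2\int_s^tz-C\Big(d(s)+\int_s^tv\Big)\quad\text{if $z\ge0$ on $[s,t]$}.\label{eq:Pc}
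\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:E1}, $\dot\omega_l=\beta\theta_l\nabla\eta(\omega_l)+O(v)$ and $\dot\omega_j=\beta(\theta_l-z)\nabla\eta(\omega_j)+O(v)$. The first variation of distance and (G2) give $\dot d\le-\beta hd+\beta\varepsilon|z|+Cv$ almost everywhere. This yields \eqref{eq:Pa} and
\[
\int_s^td\le\frac\varepsilon h\int_s^t|z|+C\Big(d(s)+\int_s^tv\Big).
\]
Next, $\dot x=2z\eta(\omega_l)+2\theta_j(\eta(\omega_l)-\eta(\omega_j))+O(v)$, and the middle term is at most $2\varepsilon d$ in absolute value. Integration gives \eqref{eq:Pb}. It also gives \eqref{eq:Pc}, because $2\eta(\omega_l)\ge\lambda$ and $2\varepsilon^2/h\le\lambda/2$.
\end{proof}

We record two more consequences of regularity. Let $l$ lie in $B_i$ at time $s$, and suppose $x(t)-x(s)\le\Lambda$ for every $j$ in $B_i$ at that time. Summing $r_j(s)r_l(t)/r_l(s)\le e^\Lambda r_j(t)$ over these $j$ gives
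\begin{equation}\label{eq:growth}
r_l(t)\le(M/q)\,e^\Lambda\,r_l(s).
\end{equation}
Next, put $\zeta_m=(\log m)^{-2}$. There is a constant $x_0\ge1$ such that, for large $m$ and $l$ in $B_i$,
\begin{equation}\label{eq:U}
u_l-u_j\ge c\,r_l\min(x,1)\quad\text{if $x\ge x_0$, or if $j$ is in $B_i$, $x\ge\zeta_m/4$ and $d+r_l\le\zeta_m^2$.}
\end{equation}
The first case follows from (G4) and $|u_j|\le Cr_j$. In the second, \eqref{eq:E1} and (G2) give $u_l-u_j\ge\frac\lambda2(r_l-r_j)-\varepsilon r_ld-Cr_l^2$, and the first term dominates.

\subsection{Formation of Clusters and Their Leaders}
Put $t_0=\sqrt{\log m}$ and $t_1=(\log m)^4$. Until time $t_0$ the network follows its infinite-width limit. The proof is a standard mean-field coupling and is given in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:mf}
Consider \eqref{eq:mf} with $\theta=\theta_0$. There is $\alpha>0$ such that the following holds w.h.p. We have $\max_js_j\le C\log m$ and $\sum_js_j\le Cm$. For every schedule with $\mu(t)\le1/\tau_m$ on $[0,t_0]$, all $t\le t_0$ and all $j$,
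\[
\Big|\log\frac{m\,r_j(t)}{s_j\rho_t(\omega_j(0))}\Big|+\dist\big(\omega_j(t),w_t(\omega_j(0))\big)+|\theta_j(t)-\theta_0|\le m^{-\alpha},
\]
and $\norm{\nu_t-\hat\nu_t}\le Cm^{-\alpha}$.
\end{lemma}

By compactness, $\Gamma=\min\{J(\nu)-J(\nu^*):\norm{\nu-\nu^*}=\varrho\}$ is positive. By A3 there is a fixed time $t_*$ at which
\begin{equation}\label{eq:entry}
\norm{\hat\nu_{t_*}-\nu^*}<\varrho/2,\qquad J(\hat\nu_{t_*})<J(\nu^*)+\Gamma/4
\end{equation}
for $\theta=1$. By continuous dependence, \eqref{eq:entry} persists for $\theta=\theta_0\in[1-\delta,1)$ if $\delta$ is small. Let $A\ge1$ be a constant to be fixed later, put $t_4=A\tau_m$, and assume until further notice that
\begin{equation}\label{eq:sched}
\mu(t)\le\delta/t_4\quad\text{on }[0,t_4].
\end{equation}
The constants $c,C$ below do not depend on $A$. All events of high probability depend only on the initial sample, and we work on their intersection.

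\begin{lemma}\label{lem:trap}
If $\delta$ is small enough, then on $[t_*,t_4]$ the state is regular, $J(\nu_t)\le J(\nu^*)+\Gamma/2$, and all $\theta_j\ge1/2$.
\end{lemma}
\begin{proof}
Take $\delta\le1/6$ with $3M\delta<p$. By Lemma~\ref{lem:mf}, the state at $t_*$ is strictly inside the regular set. While it remains regular, (G3) and (G4) show that the negative part of $u_j$ has integral at most $Cr_j(t_*)=o(1)$. Hence $\theta_j\ge\bar\theta-o(1)\ge1-3\delta$ and $P\le3M\delta<p$. By \eqref{eq:E2}, \eqref{eq:E3} and \eqref{eq:sched}, $J(\nu_t)\le J(\nu_{t_*})+C\delta$, with $C$ independent of $\theta_0$ and $\delta$. For small $\delta$ this is at most $J(\nu^*)+\Gamma/2$, so $\norm{\nu_t-\nu^*}$ cannot reach $\varrho$.
\end{proof}

This fixes $\delta$. Let $T_j\in[t_*,\infty]$ be the first time from $t_*$ on at which unit $j$ lies in a ball.

\begin{lemma}\label{lem:flat}
There is $\kappa\in(0,1]$ such that, for $t\le\kappa\tau_m$,
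\[
r_j(t)\le C\,\frac{s_j}m\,e^{-g\min(t,T_j)}\le C\tau_m^{-2},\qquad|\theta_j(t)-\bar\theta(t)|\le Ct\tau_m^{-2}.
\]
In this period, the log-ratio of the masses of two units changes by at most $C$ after they have entered the same ball.
\end{lemma}
\begin{proof}
For $t\le t_*$ this follows from Lemma~\ref{lem:mf} and \eqref{eq:E1}. Suppose that all masses stay below $K'\tau_m^{-2}$ up to a time $t\le\kappa\tau_m$. Then $|\theta_j-\bar\theta|\le CK't\tau_m^{-2}=o(1)$, so no projection acts. The integral in \eqref{eq:Pb} is at most $CK'(t^2+t)\tau_m^{-2}$, which is at most $1$ if $\kappa$ is small in terms of $K'$. Thus log-ratios change by at most $C$, and \eqref{eq:growth} gives $r_j(t)\le Cr_j(T_j)$ for $t\ge T_j$. Together with (G3), this proves the mass bound with a constant independent of $K'$. Choosing $K'$ larger than that constant closes the argument.
\end{proof}

Call unit $j$ \emph{early} if $T_j\le t_0/2$. Fix a ball $B_i$. Once its leader $\ell$ is chosen, $x_j,z_j,d_j,v_j$ refer to the pair $(\ell,j)$. A \emph{rival} at time $t$ is a unit other than $\ell$ that lies in $B_i$ or in no ball. By (G3), the set of rivals can only shrink.

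\begin{lemma}\label{lem:leader}
W.h.p.\ $B_i$ contains an early unit $\ell$, determined by the initial sample, with $c\le\tau_m^2r_\ell(t_1)\le C$ and with the following property at time $t_1$. Every rival has $0<z_j\le Ct_1\tau_m^{-2}$. Early rivals have $x_j\ge\zeta_m$ and $d_j\le\zeta_m^3$. All other rivals have $x_j\ge gt_0/3$.
\end{lemma}
\begin{proof}
\emph{A heavy unit.} By \eqref{eq:entry} and (G1), the event $w_{t_*}(\omega_j(0))\in\frac12B_i$ has a fixed positive probability. Independently, $s_j\ge c\log m$ with probability at least $m^{-1/2}$ if $c$ is small. So w.h.p.\ some unit $l$ with $s_l\ge c\log m$ lies in $B_i$ from time $t_*$ on.

Fix a constant $t'>t_*$, and let $t$ minimize $r_l$ on $[t',t_1]$. Apply Lemma~\ref{lem:flat} to the units in $B_i$ at time $t$. Those with $T_j\le t'$ satisfy $r_j(t)\le Cr_j(t')r_l(t)/r_l(t')$. The others satisfy $r_j(t)\le Cr_j(T_j)\le Ce^{-gt'}s_j/m$. Summing gives $q\le Cr_l(t)/r_l(t')+Ce^{-gt'}$. Take $t'$ large and use Lemma~\ref{lem:mf} at time $t'$. We obtain $r_l\ge c\tau_m^{-2}$ on $[t_0,t_1]$.

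\emph{A gap at the top.} Condition on the initial directions. The set $\mathcal S=\{j:w_{t_0}(\omega_j(0))\in2B_i\}$ is then fixed, and the variables $V_j=\log(s_j\rho_{t_0}(\omega_j(0)))$ are independent. Let $V_{-j}$ be their maximum over $\mathcal S\setminus\{j\}$. For a Gamma variable $s$, the hazard rate of $\log s$ is at most $C(1+s)$. Hence, for $j\in\mathcal S$,
\[
\mathbb P\big(0\le V_j-V_{-j}\le3\zeta_m,\ s_j\le C\log m\big)\le C\zeta_m\log m\;\mathbb P(V_j\ge V_{-j}).
\]
The right sides sum to $o(1)$. So w.h.p.\ the maximizer $\ell$ of $V_j$ over $\mathcal S$ leads by at least $3\zeta_m$. By Lemma~\ref{lem:mf}, $\mathcal S$ contains every unit in $B_i$ at time $t_0$, and each such unit $j\ne\ell$ has $x_j(t_0)\ge2\zeta_m$. In particular $r_\ell(t_0)\ge r_l(t_0)$.

Units that are not early have mass at most $C\tau_m^{-2}e^{-gt_0/2}$ on $[t_0,t_1]$. Thus $\ell$ is early. Its ball is $B_i$, because the doubled balls are disjoint.

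\emph{The interval $[t_0,t_1]$.} For an early rival, \eqref{eq:Pa} from time $t_0/2$ gives $d_j\le Ce^{-\beta ht_0/2}+Ct_1\tau_m^{-2}\le\zeta_m^3$ on this interval. By \eqref{eq:Pb}, $x_j$ changes by $o(\zeta_m)$ and so stays above $\zeta_m$. Hence $r_\ell\ge r_l\ge c\tau_m^{-2}$, and the other rivals have $x_j\ge gt_0/3$. Now \eqref{eq:U} gives $\dot z_j\ge c\zeta_m\tau_m^{-2}$ for every rival. Since $|z_j(t_0)|\le Ct_0\tau_m^{-2}$ and $\zeta_mt_1/t_0\to\infty$, we get $z_j(t_1)>0$. The upper bounds are in Lemma~\ref{lem:flat}.
\end{proof}

\subsection{Separation of the Leader}
Call the units lying in $B_i$ at time $t_1$, including $\ell$, \emph{residents}. Put
\[
b=r_\ell(t_1),\qquad I(t)=\int_{t_1}^tr_\ell,\qquad Y(t)=\int_{t_1}^tI .
\]
By (G3), a unit has mass at most $e^{-gt}$ at every time $t\in[t_*,t_4]$ up to its entry into a ball. Whenever all nonresident rivals have $x_j\ge gt_1/3$, their total mass is at most $mMe^{-gt_1/3}=o(1)$. Then (G1) gives
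\begin{equation}\label{eq:mass}
\frac q2\le\sum_{j\text{ resident}}r_j(t)=\frac{r_\ell(t)}b\sum_{j\text{ resident}}r_j(t_1)\,e^{x_j(t_1)-x_j(t)}.
\end{equation}

\begin{lemma}\label{lem:race}
There is $C_*$, independent of $A$, such that if $A\ge C_*+1$, then $\theta_\ell$ first equals $1$ at a time $t_3\le C_*\tau_m$. At that time every rival has $x_j\ge c\log m$ and $\theta_j\le\bar\theta+o(1)$. Moreover, $x_j(t_3)\ge x_j(t_1)-C$ for residents, and $x_j(t_3)\ge gt_1/2$ for the other rivals.
\end{lemma}
\begin{proof}
Let $t_3$ be the first time in $[t_1,t_4]$ with $\theta_\ell=1$, or $t_4$ if there is none. Before $t_3$ we have $\dot\theta_\ell\ge gr_\ell-\mu(t)$, so $I\le C$. Let $t_2$ be the first time with $I=m^{-1/4}$, if there is one. Work on the maximal initial subinterval of $[t_1,t_3]$ on which the following hold:
\begin{itemize}
\item $r_\ell>m^{-2}$;
\item every rival has $x_j>x_0$, except that up to time $t_2$ an early rival is instead required to have $x_j>\zeta_m/4$ and $d_j+r_\ell<\zeta_m^2$.
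\end{itemize}
These conditions hold at $t_1$. Steps 1--3 improve each of them, so they hold on all of $[t_1,t_3]$. By \eqref{eq:U}, each $z_j$ stays positive, no projection acts on a rival, and
\begin{equation}\label{eq:zdot}
c\,r_\ell\min(x_j,1)\le\dot z_j\le Cr_\ell .
\end{equation}
Since $v_j\le2r_\ell$, \eqref{eq:Pc} gives, for a rival in $B_i$ at time $s$,
\begin{equation}\label{eq:xlow}
x_j(t)\ge x_j(s)+\frac\lambda2\int_s^tz_j-C\big(d_j(s)+I(t)\big).
\end{equation}

\emph{Step 1: $r_\ell\ge cb$.} A nonresident rival has $x_j\ge gt_1-2\log m$ until it enters $B_i$. By \eqref{eq:xlow}, it has $x_j\ge gt_1/2$ throughout. Residents have $x_j(t)\ge x_j(t_1)-C$. Now apply \eqref{eq:mass}.

\emph{Step 2: $r_\ell\le C(b+I^2)$.} By \eqref{eq:zdot}, $z_j\le z_j(t_1)+CI$, and $t_4z_j(t_1)=o(1)$. So \eqref{eq:Pb} and \eqref{eq:growth} give
\[
r_\ell(t)\le Cr_\ell(s)\,e^{C(Y(t)-Y(s))},\qquad t_1\le s\le t.
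\]
If $Y(t)\le1$, take $s=t_1$. Otherwise use all $s$ with $Y(s)\ge Y(t)-1$ to get
\[
\tfrac12I(t)^2=\int_{t_1}^tr_\ell\dd Y\ge c\,r_\ell(t).
\]

\emph{Step 3: the lead grows to $c\log m$.} Up to time $t_2$, Step 2 gives $r_\ell\le Cm^{-1/2}$, and \eqref{eq:Pa} gives $d_j\le\zeta_m^3+Cm^{-1/4}$ for early rivals. For every resident rival, the error term in \eqref{eq:xlow} with $s=t_1$ is then less than $x_j(t_1)/2$. Therefore
\[
x_j(t)\ge Q_j(t):=\frac{x_j(t_1)}2+\frac\lambda2\int_{t_1}^tz_j,\qquad t\le t_2.
\]
The function $Q_j$ is increasing, and all conditions are improved up to time $t_2$.

Suppose $t_2$ is reached. Let $\sigma_n\le t_2$ be the times at which $I=2^n\sqrt b$, for $n=0,1,\dots$; there are at least $c\log m$ of them. Integrating \eqref{eq:zdot} over $[\sigma_n,\sigma_{n+1}]$ shows that from $\sigma_{n+1}$ on,
\[
z_j\ge c\,2^n\sqrt b\,\min(Q_j(\sigma_n),1).
\]
On $[\sigma_{n+1},\sigma_{n+2}]$, Step 2 gives $r_\ell\le C4^nb$, so this interval has length at least $c/(2^n\sqrt b)$. Multiplying the two bounds yields
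\[
Q_j(\sigma_{n+2})\ge Q_j(\sigma_n)+c\min(Q_j(\sigma_n),1).
\]
Since $Q_j\ge\zeta_m/2$, it passes $1$ after $O(\log\log m)$ steps. It then increases by a constant every two steps. Hence $x_j(t_2)\ge c\log m$. By \eqref{eq:xlow}, a bound of this form persists up to $t_3$.

\emph{Step 4: the time to open the gate.} A resident with $x_j(t_1)\ge1$ has $x_j\ge1/2$ throughout. So $z_j\ge cI$ and $x_j(t)-x_j(t_1)\ge cY-C$. The other residents have $r_j(t_1)\ge b/e$, hence $s_j\ge c\log m$ by Lemma~\ref{lem:flat}. Their total mass at $t_1$ is at most $Cm^{-1}\sum_js_j\mathbf 1\{s_j\ge c\log m\}$. By Markov's inequality, this is w.h.p.\ at most a negative power of $m$. Thus \eqref{eq:mass} gives, for a constant $c_1>0$,
\[
\ddot Y=r_\ell\ge c_1b\,\min(e^{c_1Y},m^{c_1}),\qquad Y(t_1)=\dot Y(t_1)=0 .
\]
While $Y\le\log m$, it follows that $\dot Y^2\ge2b(e^{c_1Y}-1)$. Since $\int_0^\infty(e^{c_1y}-1)^{-1/2}\dd y$ is finite, this period lasts at most $Cb^{-1/2}\le C\tau_m$. Afterwards $\ddot Y\ge c_1bm^{c_1}$, so $Y$ exceeds $(\log m)^4$ after a further time $o(\tau_m)$, unless $t_3$ comes first.

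Every resident rival has $z_j\ge c\zeta_mI$, so from then on it has $x_j\ge c(\log m)^2$. The rivals then have total mass $o(1)$. Hence $r_\ell\ge q/2$ and $\dot\theta_\ell\ge gq/4$. This proves $t_3\le C_*\tau_m$ with $C_*$ independent of $A$. If $A\ge C_*+1$, then $t_3<t_4$ and so $\theta_\ell(t_3)=1$.

Finally, $\theta_\ell\le\theta_0+o(1)+CI$ forces $t_2<t_3$. For a rival, $\int_{t_1}^{t_3}r_j\le m^{-1/4}+m^{-c}I(t_3)=o(1)$. Hence $\theta_j(t_3)\le\bar\theta(t_3)+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $A\ge C_*+1$, for all $k$ balls, and put $K=2A/\delta$, $\mu_0=gq/4$ and $\bar z=(1-\theta_0)/2$. If $T+1/\mu\ge K\tau_m$, then $T>t_4$ or $\mu\le\delta/t_4$. So \eqref{eq:sched} holds. Let $\ell_i$ be the leader of $B_i$.

\emph{The interval $[t_3,t_4]$.} Fix a ball and its leader $\ell$. We always have $\dot\theta_\ell+\mu(t)\ge0$, and $\dot\theta_\ell+\mu(t)\ge gr_\ell$ when $\theta_\ell<1$. Therefore
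\[
\theta_\ell-\bar\theta\ge2\bar z\quad\text{on }[t_3,t_4],\qquad\int_{t_3}^{t_4}(1-\theta_\ell)r_\ell\le C .
\]
Consider the times up to which $r_\ell>m^{-2}$ and every rival has $z_j>\bar z$ and $\int_{t_3}^tr_j<1$. With $s=\max(t_3,T_j)$, \eqref{eq:Pc} gives
\[
x_j(t)\ge x_j(s)+\tfrac12\lambda\bar z\,(t-s)-C,\qquad t\ge s.
\]
A rival that has not yet entered has $x_j(t)\ge gt-2\log m\ge gt/2$. Together with Lemma~\ref{lem:race}, these bounds give $r_j(t)\le m^{-c}e^{-c(t-t_3)}$ for all rivals. So $\int r_j=o(1)$, $\theta_j\le\bar\theta+o(1)$ and $z_j\ge2\bar z-o(1)$. They also give $r_\ell\ge cb$, through \eqref{eq:mass}. Thus the conditions hold up to $t_4$.

Every non-leader is a rival of some leader. On $[t_4-\tau_m/2,t_4]$, each non-leader therefore has mass at most $e^{-c\tau_m}$, and each leader has mass at least $q/2$. By (G4), all leaders have gate $1$ at time $t_4$.

\emph{After $t_4$.} Let $N(t)$ be the total mass of the non-leaders. Consider the times up to which the state is regular, $N<q/2$, $\int_{t_4}^tN<1$, and the gates of the non-leaders are below $1-\bar z$. Each leader has $u_\ell\ge gq/2>\mu$, so its gate stays at $1$. By (G3) outside the balls and \eqref{eq:Pc} inside them, every non-leader satisfies
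\begin{equation}\label{eq:decay}
r_j(t)\le Ce^{-c\tau_m}e^{-c(t-t_4)}.
\end{equation}
So $N$, $\int N$ and $P\le N$ are $o(1)$, and the gates of the non-leaders stay below $\theta_0+o(1)$. Since the leaders' gates do not move, \eqref{eq:E3} improves to $\dot L_0\le-D+CN$. With \eqref{eq:E2} this gives $J(\nu_t)\le J(\nu^*)+\Gamma/2+o(1)$, so $\norm{\nu_t-\nu^*}<\varrho$. All the conditions therefore hold forever.

By \eqref{eq:decay} and $e^{-c/\mu}\le\mu/c$, every non-leader has $|u_j|\le\mu/2$ from time $T+t_4+1/\mu$ on. Its gate reaches $0$ within a further time $2/\mu$ and stays there. As $t_4\le T+1/\mu$, this proves (i).

The inequality $\dot L_0\le-D+CN$ shows that $L_0$ converges and that $D\to0$ along a sequence of times. Any limit point of $\nu_t$ along this sequence is a critical measure with $k$ atoms, within $\varrho$ of $\nu^*$. By A2(b) it equals $\nu^*$. Since $P\to0$, it follows that $J(\nu_t)\to J(\nu^*)$, and strict minimality gives $\nu_t\to\nu^*$. This proves (ii). \hfill$\square$

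\subsection{Convex Losses}
For deep networks, A2 and A3 are hypotheses about training without gates. When $R$ is convex, as it is for one hidden layer with the square or cross-entropy loss, they reduce to the usual nondegeneracy condition of sparse optimization over measures \cite{DP,Ch}.

\begin{corollary}\label{cor:convex}
Assume A1. Let $R$ be convex, and let $J$ have a unique minimizer $\nu^*$, which has $k\ge1$ atoms and satisfies A2(a). Suppose that $\Omega$ is finite, or that $\beta$ is sufficiently small, or that $J(\hat\nu_t)\to\min J$ for $\theta=1$. Then the conclusion of Theorem~\ref{thm:main} holds. If $\mu$ is small enough, the limit network minimizes $L$ over all widths, weights and gates.
\end{corollary}
\begin{proof}
Global minimality gives $R(f_{\nu^*}-r\phi(\omega_i^*))-R(f_{\nu^*})\ge\lambda r$, which implies A2(c). A critical measure $\nu$ near $\nu^*$ charges a small ball about each atom. The function $\eta_\nu$ is concave on these balls and less than $\lambda$ elsewhere. So $\eta_\nu\le\lambda$, with equality on the support of $\nu$, and convexity forces $\nu=\nu^*$. This gives A2(b).

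The argument for A3 follows \cite{Ch}. By compactness, there is a level $J_1>J(\nu^*)$ below which $\nu^*$ is the only critical measure. For $\beta>0$, a trajectory that gets below $J_1$ has a critical limit point, and hence converges to $\nu^*$. It remains to reach that level. Since $\hat\nu_0$ has full support, some $\tilde\nu$ with bounded density with respect to $\hat\nu_0$ has $J(\tilde\nu)<J_1$. For $\beta=0$, the nonnegative function $H=\int\log(\mathrm d\tilde\nu/\mathrm d\hat\nu_t)\dd\tilde\nu-\tilde\nu(\Omega)+\hat\nu_t(\Omega)$ satisfies
\[
\dot H=2\int(\lambda-\eta_{\hat\nu_t})\dd(\tilde\nu-\hat\nu_t)\le2\big(J(\tilde\nu)-J(\hat\nu_t)\big).
\]
So $J(\hat\nu_t)<J_1$ at some finite time. By continuous dependence the same holds for small $\beta$. If $\Omega$ is finite, the flow does not depend on $\beta$.

Finally, $L$ is affine in each $\theta_j$, so it suffices to compare with deterministic gates. If $n$ gates are open and their units form the measure $\nu$, then $L\ge J(\nu)+\mu n$. For $n\ge k$ this is at least $J(\nu^*)+\mu k$. For $n<k$, compactness and uniqueness give $J(\nu)\ge J(\nu^*)+c$, which suffices when $\mu\le c/k$.
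\end{proof}

\paragraph{Remark:} Some restriction on $\theta_0$ is unavoidable, because the weights initially feel the decay $\lambda/\theta_0$. Let $\Omega$ be a point, $\phi=1$ and $R(f)=(y-f)^2/2$, with $\lambda<y<\lambda/\theta_0$. Then $\nu^*$ has mass $y-\lambda>0$. But $\eta_j\le y$ and $u_j\le yr_j$, so for large $m$ all masses decay exponentially while the gates rise by only $o(1)$.

\section{Selection of the Grace Time}\label{sec:grace}
The algorithm of \cite{GS1} prunes a unit when its gate falls below a tolerance $\theta_{tol}\in(0,\theta_0)$. If the grace time is too short, every unit meets this test.

\begin{theorem}\label{thm:collapse}
Fix $\theta_0$ and $\theta_{tol}$, and let $0<\mu\le1$. There is $\kappa>0$ such that, in each of the following cases, w.h.p.\ all $m$ gates in \eqref{eq:flow} are below $\theta_{tol}$ at time $t^\dagger=T+(\theta_0-\theta_{tol}/2)/\mu$:
\begin{enumerate}
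\item[(i)] A1--A3 hold, $\theta_0\in[1-\delta,1)$, $T\le\kappa\tau_m$ and $1/\mu\le\kappa\log m$;
\item[(ii)] A1 holds, $\Omega$ is finite and $T+1/\mu\le\kappa\tau_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $t^\dagger\le C\tau_m$. Consider the times in $[0,t^\dagger]$ up to which the total mass is below a constant $M'$ and every $r_j$ is below $m^{-2/3}$. Then $|\theta_j-\bar\theta|=O(t^\dagger m^{-2/3})=o(1)$, so $\theta_j\ge\theta_{tol}/4$. Since $\bar\theta(t^\dagger)=\theta_{tol}/2$, it suffices to show that neither bound is reached.

Maximizing a concave quadratic in $y$ gives $-2(\theta_jy-\lambda)^2+\mu(t)|y|\le C_0\mu(t)$, where $C_0$ depends only on $\lambda$ and $\theta_{tol}$. Apply this with $y=\eta_j(\omega_j)$ in \eqref{eq:E3}. Using \eqref{eq:E1} and $\sum_jr_j\le L_0/\lambda$, we get
\[
\dot L_0\le\mu(t)\big(C_0L_0/\lambda+o(1)\big).
\]
We have $\int_0^{t^\dagger}\mu(t)\dd t\le1$, and $L_0(0)\le C$ w.h.p. So the total mass has a bound independent of $M'$, and we fix $M'$ above it.

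In case (i), Lemma~\ref{lem:flat} for the schedule $\mu(t)\equiv0$ gives $r_j\le C\tau_m^{-2}$ up to time $T$. Afterwards $\dot r_j\le Cr_j$, so $r_j\le Ce^{C/\mu}\tau_m^{-2}\le m^{-3/4}$ if $\kappa$ is small.

In case (ii), two units at the same point satisfy $|\dot x|\le C(|z|+v)$. As long as all masses are below $K'\tau_m^{-2}$, we have $|z|\le CK't\tau_m^{-2}$. Hence $|x(t)-x(0)|\le CK'(\kappa^2+o(1))\le1$ for small $\kappa$. W.h.p.\ every point of $\Omega$ has initial mass at least $c$. As in \eqref{eq:growth}, this gives $r_j(t)\le Cr_j(0)\le C\tau_m^{-2}$, with $C$ independent of $K'$. Choose $K'$ larger than $C$, and then $\kappa$ small.
\end{proof}

For a fixed small $\mu$, Theorems~\ref{thm:main} and~\ref{thm:collapse}(i) match. A delay of $K\tau_m$ gives exactly $\nu^*$, and a delay of $\kappa\tau_m$ closes every gate. For $T=0$ and finite $\Omega$, case (ii) shows that the critical width is of order $\mu^{-2}\log(1/\mu)$.

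Collapse is not an artifact of continuous time or of balanced weights. Consider Algorithm~1 of \cite{GS1} with plain stochastic gradient steps $a(n)$, where $\sum a(n)=\infty$, with the tolerance rule for pruning, and without the weight rescaling. The gates are updated by
\[
\theta_j(n+1)=\theta_j(n)+a(n)\big(\hat u_j(n)-\mu\big),
\]
where $\hat u_j$ is either the straight-through or the two-pass sampling estimate of $C_0-C_1$.

\begin{theorem}\label{thm:sgd}
Consider a fully connected network of fixed depth, with gated hidden layers of widths between $m$ and $Cm$, and with the square or softmax cross-entropy loss. Let the initial weights be independent centered Gaussians of variance at most $C/m$, as in Xavier initialization. Let the activation satisfy $\sigma(0)=0$, $|\sigma'|\le1$ and $\mathrm{Lip}(\sigma')\le m^{1/2+o(1)}$. Fix the data, the batch size, the steps, $\lambda$, $\mu>0$, $\theta_0$ and $\theta_{tol}$. Suppose that $\bar\theta(n)=\theta_0-\mu\sum_{n'<n}a(n')$ never equals $\theta_{tol}$, and let $n_*$ be the first $n$ with $\bar\theta(n)<\theta_{tol}$. Then w.h.p.\ every hidden unit is pruned at iteration $n_*$.
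\end{theorem}

The proof is in Appendix~\ref{app:B}. The condition on $\sigma$ allows a ReLU smoothed on the scale $m^{-1/2}/\log m$, which is finer than the scale of its inputs.

\section{Conclusions}\label{sec:concl}
Learned Bernoulli gates turn a sparse infinite-width solution into a network with exactly one unit per atom. Width plays two roles in this. It lets the weights find the solution, and it slows the competition between duplicates enough for a single winner to emerge. The price is a grace time of order $\sqrt{m/\log m}$. The flattening hyper-prior supplies this time up to widths of order $\mu^{-2}\log(1/\mu)$, and delaying it supplies the time at every larger width.

The recovery theorem concerns gradient flow with the exact value of $C_0-C_1$, and its constants may depend badly on the input dimension. We have not treated adaptive optimizers, or recovery in networks with two adjacent wide layers. For $T=0$ and continuous $\Omega$, we have proved recovery up to width $c\mu^{-2}\log(1/\mu)$ and collapse beyond $e^{C/\mu}$. The range between them remains open.

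\appendix
\section{Proof of Lemma~\ref{lem:mf}}\label{app:A}
The bounds on the $s_j$ are standard. For a small $\alpha\le1/15$, partition $\Omega$ into at most $C\sqrt m$ cells of diameter at most $m^{-3\alpha}$. Let $Z_j\delta_{\omega_j}$ be independent random measures. Move each atom to a fixed point of its cell, and apply the Cauchy--Schwarz inequality over the cells. This gives
\begin{equation}\label{eq:cells}
\E\Big\lVert\sum_j\big(Z_j\delta_{\omega_j}-\E[Z_j\delta_{\omega_j}]\big)\Big\rVert\le2m^{-3\alpha}\sum_j\E|Z_j|+Cm^{1/4}\Big(\sum_j\E Z_j^2\Big)^{1/2}.
\end{equation}
With $Z_j=s_j/m$, Markov's inequality gives $\norm{\nu_0-\hat\nu_0}\le m^{-2\alpha}$ w.h.p.

The fields $\hat\eta_t$ are bounded in $C^2$. So for $t\le t_0$, the supremum of $\rho_t$ and the Lipschitz constants of $\rho_t$ and $w_t$ are at most $Ce^{Ct}=m^{o(1)}$. Hence $m^{-1}\sum_js_j\rho_t(\omega_j(0))\delta_{w_t(\omega_j(0))}$ lies within $m^{-2\alpha+o(1)}$ of $\hat\nu_t$.

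Let $\Delta(t)$ be the maximum over $j$ of the left side of the display in the lemma. While $\Delta\le m^{-\alpha}$, we have $\norm{\nu_t-\hat\nu_t}\le C\Delta+m^{-2\alpha+o(1)}$, the total mass is bounded, and $r_j\le m^{-1+o(1)}$. Apply \eqref{eq:cells} to the randomness of the gates, with $Z_j=\xi_jr_j$. It gives $\E\norm{f_\Xi-\E f_\Xi}\le m^{-2\alpha}$. With \eqref{eq:E1}, it follows that
\[
\norm{\eta_j-\hat\eta_t}_{C^1}\le C\Delta+m^{-2\alpha+o(1)},\qquad|\dot\theta_j|\le m^{-2\alpha}.
\]
Comparing \eqref{eq:flow} with \eqref{eq:mf} yields $\dot\Delta\le C\Delta+m^{-2\alpha+o(1)}$ almost everywhere. Since $\Delta(0)=0$, Gr\"onwall's inequality gives $\Delta\le m^{-2\alpha+o(1)}<m^{-\alpha}$ on $[0,t_0]$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:B}
We use a leave-one-out comparison, in the manner of \cite{MWCC}. Write $U\prec V$ if, for all $\epsilon,\epsilon'>0$, we have $\mathbb P(U>m^\epsilon V)\le m^{-1/\epsilon'}$ for large $m$, uniformly over units. Such bounds survive a union over all units. We prove by induction on $n<n_*$ that $|\hat u_j(n)|\prec1/m$. This gives $|\theta_j(n)-\bar\theta(n)|\prec1/m$ for $n\le n_*$, before any final clipping, and hence the theorem.

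Condition on the mini-batches, and realize the masks as $\xi_j(n)=\mathbf 1\{U_j(n)<\theta_j(n)\}$ with independent uniform $U_j(n)$. Let $\bar\xi_j(n)=\mathbf 1\{U_j(n)<\bar\theta(n)\}$. Under the induction hypothesis, the two masks can differ only if $U_j(n)$ lies in a fixed interval of length $2m^{-1+\epsilon}$, apart from a negligible event. By the Chernoff bound, the number of differences is $\prec1$.

For each hidden unit $j$, define an auxiliary run that uses the masks $\bar\xi$ and starts with the fan-in and fan-out weights of $j$ set to zero. This run is independent of the true initial values of those weights. Since $\sigma(0)=0$, the forward and backward signals at $j$ vanish throughout it.

Each weight matrix is a multiple of its initial value plus a bounded number of outer products of earlier signals. So all signals are produced from the data by a bounded number of operations of four kinds:
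\begin{enumerate}
\item multiplication by an initial weight matrix or its transpose;
\item linear combination with coefficients that are constants or inner products of earlier vectors, or application of $\sigma$ or of the gradient of the loss;
\item multiplication by a mask;
\item the backpropagation step $(y,y')\mapsto\sigma'(y)\odot y'$.
\end{enumerate}
For a computed vector $y$, let $y^{(j)}$ be its counterpart in the auxiliary run. We show by induction over the operations that
\begin{equation}\label{eq:loo}
\norm y\prec1,\qquad\norm{y-y^{(j)}}\prec m^{-1/2}\quad\text{for every }j.
\end{equation}
If $y$ is indexed by the layer of $j$, then $y^{(j)}_j=0$. So \eqref{eq:loo} implies that every hidden coordinate of $y$ is $\prec m^{-1/2}$, and then the same holds for each $y^{(j)}$.

For operation 1, the matrix $W$ has operator norm $\prec1$, and
\[
Wy-W^{(j)}y^{(j)}=W(y-y^{(j)})+(W-W^{(j)})y^{(j)}.
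\]
The last term vanishes unless $j$ indexes a row of $W$. In that case its only nonzero entry is, given the auxiliary run, a centered Gaussian of variance at most $C\norm{y^{(j)}}^2/m$. Operation 2 preserves \eqref{eq:loo} by the Cauchy--Schwarz inequality and the Lipschitz property. In operation 3, the additional error $(\xi-\bar\xi)\odot y^{(j)}$ has $\prec1$ nonzero entries, each $\prec m^{-1/2}$. In operation 4, the error is at most
\[
\norm{y'-y'^{(j)}}+\mathrm{Lip}(\sigma')\,\norm{y-y^{(j)}}\,\norm{y'^{(j)}}_\infty\prec m^{-1/2}.
\]
This proves \eqref{eq:loo}.

Up to a constant factor, the straight-through estimate is the mini-batch sum of the products of the forward and backward signals at $j$. It is therefore $\prec1/m$. The sampling estimate is the integral over $s\in[0,1]$ of the same expression, computed in a pass where $\xi_j$ is replaced by $s$. Compare that pass with the same auxiliary run for $j$. The estimates above use only coordinate bounds and Gaussian variables attached to the auxiliary run, so they hold uniformly in $s$. Hence this estimate is also $\prec1/m$. \hfill$\square$

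\end{document}
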